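# Optimal-Order Error Bounds for Tensor-Train Cross Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross approximation builds a tensor train (TT) from a few entries of a tensor. Consider a tensor of order $N$ whose unfoldings lie within $\epsilon$ of rank $r$. For sufficiently small $\epsilon$, Qin et al. bound the Frobenius error of a suitable cross by $\frac{(3\kappa)^{\lceil\log_2N\rceil}-1}{3\kappa-1}(r+1)\epsilon$. The conditioning parameter $\kappa$ is uncontrolled and can be exponential in $N$. For the same approximants, under an explicit smallness condition, we prove the bound $(2+o(1))(r+1)\sqrt{N-1}\,\epsilon$ and show that it is optimal up to an absolute constant. We then remove the smallness condition: for every tensor, $r$ columns and $2r$ weighted rows per unfolding give error at most $(r+1)\sqrt{N-1}\,\epsilon$. Constant-factor oversampling brings the bound arbitrarily close to that of the TT-SVD. Oversampling by $O(N)$ gives an error within a factor $1+\sqrt6$ of the best rank-$r$ TT error. For arbitrary interpolation sets, small model and measurement errors accumulate at most linearly in $N$.

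## 1 Introduction

The TT format [1], known in physics as the matrix product state, stores a tensor with $N$ modes of size $d$ in $O(Ndr^2)$ numbers. If the $k$-th unfolding is at distance $\epsilon_k\le\epsilon$ from rank $r$, the TT-SVD has error at most $(\sum_k\epsilon_k^2)^{1/2}$, but it reads every entry. TT cross approximation [2] reads only $O(Ndr^2)$ entries. For matrices, the price of reading only a cross is a factor $r+1$ in the Frobenius error [3]. For tensors, the known price is much higher.

Savostyanov [4] and Osinsky [5] obtained entrywise bounds with factors of the form $(\cdots)^{\lceil\log_2N\rceil}$. Qin, Lidiak, Gong, Tang, Wakin and Zhu [6, Theorem 2] treated the Frobenius norm. Their theorem states that, for sufficiently small $\epsilon$, some cross approximation satisfies
$$\|\mathcal T-\widehat{\mathcal T}\|_F\le\frac{(3\kappa)^{\lceil\log_2N\rceil}-1}{3\kappa-1}(r+1)\epsilon.\tag{1}$$
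Here $\kappa\ge1$ is the largest spectral norm of the interpolation matrices $CU^{-1}$ and $U^{-1}R$ of the chosen crosses.

Even for $\kappa=1$, the prefactor in (1) has order $N^{\log_23}$, and $\kappa$ need not be small. If $r=1$ and all entries lie in $[1,2]$, every cross has $\kappa\ge d^{(N-1)/2}/2$. Later analyses retain such amplification. The bounds of Hayes, Qiu and Shi [7] depend on pivot conditioning or grow exponentially in $N$, and the noise estimate used by Shin, Sweke and Eisert [8] is quasi-polynomial in $N$.

> **Question:** Can a cross approximation built from $O(Ndr^2)$ entries attain the $\sqrt N\epsilon$ accuracy of the TT-SVD, with a constant independent of conditioning and of the mode sizes?

We show that it can.

| Result | Columns, rows per unfolding | Hypothesis | Error bound |
|---|---|---|---|
| [6] | $r,\ r$ | small $\epsilon$ | (1) |
| Theorem 2 | $r,\ r$ | small $\epsilon$, explicit | $(2+o(1))(r+1)\sqrt{N-1}\,\epsilon$ |
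| Theorem 3 | $r,\ 2r$ weighted | none | $(r+1)\sqrt{N-1}\,\epsilon$ |
| Theorem 3 | $2r,\ 6r$ weighted | none | $2\sqrt{N-1}\,\epsilon$ |
| Theorem 4 | $Nr,\ 3Nr$ weighted | none | $(1+\sqrt6)\times$ best rank-$r$ TT error |

Like (1), these are existence results. Section 2 develops the matrix tools, and Section 3 states the tensor bounds, including one for noisy data. Section 4 gives lower bounds and Section 5 lists open problems. Longer proofs are in the appendices.

**Notation.** Tensors are calligraphic, and submatrices are written as in Matlab. We write $\|\cdot\|$ for the spectral norm, $\sigma_j$ for the $j$-th largest singular value, and $A_r$ for a best rank-$r$ approximation of $A$. The matrix $A^\dagger_\tau$ is the pseudoinverse formed after discarding singular values below $\tau$. For a list $I$ of row indices, $S_I$ is the matrix with $S_IA=A(I,:)$. A *list* may repeat indices, while a *set* may not.

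## 2 Column and Row Selection for Matrices

For columns we use a classical result.

**Lemma 1** ([9] for $t=r$, [10] in general). *For any matrix $A$ and integers $t\ge r\ge1$, there is a submatrix $C$ of at most $t$ columns with*
$$\|A-CC^\dagger A\|_F^2\le\frac{t+1}{t-r+1}\|A-A_r\|_F^2.$$

Throughout, we discard dependent columns from a selection. If a selection from a nonzero matrix contains only zero columns, we replace it by one nonzero column. Thus $C$ is always nonempty and of full column rank.

Now let $C\in\mathbb R^{m\times t}$ have full column rank, and let $V$ be an orthonormal basis of its range. Call a list $I$ *admissible* if $C(I,:)$ has rank $t$, and put
$$P=C\,C(I,:)^\dagger S_I=V(V^\top\Omega V)^{-1}V^\top\Omega,\qquad \bar P=VV^\top,\qquad Q=\mathrm{Id}-\bar P.\tag{2}$$
Here $\Omega=S_I^\top S_I$ is the diagonal matrix of multiplicities. Repeating an index therefore gives it a weight in a least-squares fit and requires no new entries. If $C=A(:,J)$, then $PA$ is the cross approximation $A(:,J)A(I,J)^\dagger A(I,:)$.

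The next lemma is a form of the volume-sampling identities of Dereziński and Warmuth [11].

**Lemma 2.** *Draw a set $I$ of $t$ rows with probability $\det V(I,:)^2$. Then $\mathbb EP=\bar P$, and for fixed matrices $M,Y$,*
$$\mathbb E\|M(P-\bar P)Y\|_F^2\le\|MV\|_F^2\,\|QY\|_F^2.$$

**Proof.** Since $P\bar P=\bar P$, we have $P-\bar P=PQ$. Each entry of $MPQY$ has the form $\xi=z^\top V(I,:)^{-1}y(I)$, where $z^\top$ is a row of $MV$ and $y$ is a column of $QY$. For $V'=V+yz^\top$ we have $\det V'(I,:)=(1+\xi)\det V(I,:)$. The Cauchy–Binet formula and $V^\top y=0$ give
$$\mathbb E(1+\xi)=\det(V^\top V')=1,\qquad \mathbb E(1+\xi)^2\le\det(V'^\top V')=1+\|y\|^2\|z\|^2.$$
Hence $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\|y\|^2\|z\|^2$. Now sum over the entries. ∎

With $t$ rows, the variance can be $t$ times the squared residual. Our unconditional tensor bounds need this factor to be below one. The following theorem achieves that with $2t$ rows.

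**Theorem 1.** *Let $s>t$ and $Y,B\in\mathbb R^{m\times n}$. There is an admissible list with at most $s$ distinct indices such that*
$$\|PY-B\|_F^2\le\|\bar PY-B\|_F^2+\frac{t}{s-t+1}\|QY\|_F^2.\tag{3}$$

The proof is in Appendix A. The case $B=Y$ is the usual row selection problem for regression, where linear sample sizes are known [12]; see also [13, 14]. What matters here is that $B$ is arbitrary and that the first term has coefficient exactly one, as it would for an unbiased estimator. The unbiased estimators of [15] use $O(t\log t)$ rows. Our proof follows the backward elimination idea of [11], but reoptimizes the weights before each deletion.

## 3 Cross Approximation in the Tensor Train Format

### 3.1 Tensor Trains and Their Crosses

Let $\mathcal T\in\mathbb R^{d_1\times\dots\times d_N}$ be nonzero, with $N\ge2$. Its $k$-th unfolding $T^{\langle k\rangle}$ has rows indexed by $(i_1,\dots,i_k)$ and columns indexed by $(i_{k+1},\dots,i_N)$. The ranks of the unfoldings are the TT ranks. Fix target ranks $r_1,\dots,r_{N-1}\ge1$, and set
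$$\epsilon_k=\|T^{\langle k\rangle}-T^{\langle k\rangle}_{r_k}\|_F,\qquad\epsilon=\max_k\epsilon_k,\qquad r=\max_kr_k.$$
Given rows $I^{\le k}$ and columns $I^{>k}$, write $C_k=T^{\langle k\rangle}(:,I^{>k})$ and $U_k=T^{\langle k\rangle}(I^{\le k},I^{>k})$. The cross approximation [2, 5, 6] is
$$\widehat{\mathcal T}(i_1,\dots,i_N)=\Big(\prod_{k=1}^{N-1}\mathcal T(I^{\le k-1},i_k,I^{>k})\,[U_k]^\dagger_{\tau_k}\Big)\,\mathcal T(I^{\le N-1},i_N),\tag{4}$$
where the argument $I^{\le0}$ is omitted. We take $\tau_k=0$ except in Section 3.4. A *square cross* is one in which each $U_k$ is an invertible $r_k\times r_k$ matrix. This is the setting of (1).

### 3.2 Cross Approximation as a Product of Projectors

A square matrix of size $d_1\cdots d_k$ acts on a tensor by multiplying its $k$-th unfolding from the left. It also acts from the left on every later unfolding, through a Kronecker product with the identity. Define
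$$P_k=C_k[U_k]^\dagger_{\tau_k}S_{I^{\le k}},\qquad\mathcal Y_N=\mathcal T,\qquad\mathcal Y_k=P_k\mathcal Y_{k+1}.$$
Entrywise, the recursion reads
$$\mathcal Y_k(i_1,\dots,i_N)=\mathcal T(i_1,\dots,i_k,I^{>k})\,[U_k]^\dagger_{\tau_k}\,\mathcal Y_{k+1}(I^{\le k},i_{k+1},\dots,i_N).$$
Substituting it into itself gives
$$\widehat{\mathcal T}=\mathcal Y_1=P_1P_2\cdots P_{N-1}\mathcal T.\tag{5}$$
Kressner, Vandereycken and Voorhaar [16] use this representation to analyze TT sketching. We use it in place of the dimension tree of [4–6]. As in (2), we write $V_k,\bar P_k,Q_k$ for the matrices associated with $C_k$.

### 3.3 Error Bounds with Exact Measurements

Our first result concerns square crosses.

**Theorem 2.** *Let $\sigma=\min_k\sigma_{r_k}(T^{\langle k\rangle})>0$, and suppose that*
$$\gamma:=\sigma^{-2}\sum_{k=1}^{N-1}(r_k+1)\epsilon_k^2<\frac15.$$
*Then some square cross satisfies*
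$$\|\mathcal T-\widehat{\mathcal T}\|_F\le\Big(\frac{4r+1}{1-5\gamma}\sum_{k=1}^{N-1}(r_k+1)\epsilon_k^2\Big)^{1/2}\le\frac{2(r+1)\sqrt{N-1}}{\sqrt{1-5\gamma}}\,\epsilon.\tag{6}$$

The proof is in Appendix B. The bound contains no $\kappa$, and Section 4 shows that its order in $r$ and $N$ is optimal.

The smallness condition in [6] is implicit and is justified there by appeal to (1). That justification applies when the right side of (1) is at most $\kappa/\max_k\|U_k^{-1}\|$, which is at most $\kappa\sigma$. For $N\ge3$ this forces $3^{\lceil\log_2N\rceil-1}(r+1)\epsilon\le\sigma$, and hence $\gamma\le1/6$. So Theorem 2 covers that regime.

Square crosses do need some hypothesis, as Section 4 also shows. Doubling the number of rows removes the need.

**Theorem 3.** *Let $\mathcal T$ be arbitrary, and let $t_k\ge r_k$ and $s_k\ge2t_k$ be integers. There are sets $I^{>k}$ of at most $t_k$ columns and lists $I^{\le k}$ with at most $s_k$ distinct rows such that*
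$$\|\mathcal T-\widehat{\mathcal T}\|_F^2\le\sum_{k=1}^{N-1}\frac{s_k-t_k+1}{s_k-2t_k+1}\cdot\frac{t_k+1}{t_k-r_k+1}\,\epsilon_k^2.\tag{7}$$

The proof is in Appendix C. The TT ranks of $\widehat{\mathcal T}$ are at most $t_k$. Three choices are worth recording.

- For $(t_k,s_k)=(r_k,2r_k)$, the squared error is at most $\sum_k(r_k+1)^2\epsilon_k^2$. The matrix bounds of [3] thus add in squares.
- For $(t_k,s_k)=(r_k,3r_k)$, it is at most $2\sum_k(r_k+1)\epsilon_k^2$, still without increasing the ranks.
- For $\delta>0$, $t_k=r_k+\lceil r_k/\delta\rceil$ and $s_k=2t_k+\lceil t_k/\delta\rceil$, the error is at most $(1+\delta)(\sum_k\epsilon_k^2)^{1/2}$.

In each case the oversampling is independent of $N$. For fixed $\delta$, formula (4) uses $O(Ndr^2)$ distinct entries, where $d=\max_kd_k$.

With more samples, the factor $\sqrt N$ disappears as well.

**Theorem 4.** *Let $\Delta$ be the Frobenius distance from $\mathcal T$ to the tensors of TT ranks at most $(r_k)$. There are sets $I^{>k}$ of at most $Nr_k$ columns and lists $I^{\le k}$ with at most $3Nr_k$ distinct rows such that*
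$$\|\mathcal T-\widehat{\mathcal T}\|_F\le(1+\sqrt6)\,\Delta.$$

The proof is in Appendix D. A comparable trade of rank for relative error is known for sketching algorithms that read the whole tensor [17].

### 3.4 Error Bounds with Noisy Measurements

Now let the interpolation sets be given, and let $\widehat{\mathcal T}$ be formed by (4) from $\widetilde{\mathcal T}=\mathcal T+\mathcal E$. The noise $\mathcal E$ may be taken to vanish outside the sampled entries.

**Theorem 5.** *Suppose that $T^{\langle k\rangle}_{r_k}(I^{\le k},I^{>k})$ has rank $r_k$ for each $k$, and let $T^{\langle k\rangle}_{r_k}=W_{(k)}\Sigma_{(k)}V_{(k)}^\top$ be a compact SVD. Put $\bar\epsilon=\epsilon+\|\mathcal E\|_F$ and*
$$a=\max_k\max\big\{\|W_{(k)}(I^{\le k},:)^\dagger\|,\ \|V_{(k)}(I^{>k},:)^\dagger\|\big\},\qquad c=\max_k\sigma_{r_k}\big(\widetilde T^{\langle k\rangle}(I^{\le k},I^{>k})\big)^{-1}.$$
*If $c<\infty$ and $11Na^2c\bar\epsilon\le1$, then the thresholds $\tau_k=1/c$ give*
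$$\|\mathcal T-\widehat{\mathcal T}\|_F\le11Na^3\bar\epsilon.$$

The proof is in Appendix E. In this regime, [6, Theorems 3 and 4] give $O(a^2r)^{\lceil\log_2N\rceil-1}a^2\bar\epsilon$, although those theorems also apply to larger perturbations. The closest precedent is the entrywise estimate for nested maximum-volume sets in [4, Theorem 3], whose bootstrapping idea we reuse.

## 4 Worst-Case Examples

**Proposition 1.** *Let $N\ge2$.*

*(i) For every $r\ge1$ there is a family of tensors, with all $r_k=r$ and $\gamma\to0$, for which every square cross satisfies*
$$\|\mathcal T-\widehat{\mathcal T}\|_F^2\ge(1-o(1))(r^2+r+1)(N-1)\epsilon^2>0.$$

*(ii) There is a tensor with $\|\mathcal T\|_F=1$, all $r_k=3$ and $\epsilon=1/2$, for which every square cross has error at least $(3/2)^{(N-1)/2}-1$.*

By (i), the first bound in (6) is within a factor $2.02$ of optimal as $\gamma\to0$, for all $N$ and $r$. For the tensor in (ii), Theorem 3 gives error at most $2\sqrt{N-1}$ with three columns and six rows.

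**Proof.** Take an invertible matrix $A$ of size $r+1$ with $\|A\|_F=1$. Use the indices $i_1=x_1$, $i_k=(y_{k-1},x_k)$ and $i_N=y_{N-1}$, and set $\mathcal T=\prod_{k<N}A(x_k,y_k)$. Then $T^{\langle k\rangle}=f\otimes A\otimes g^\top$ for unit vectors $f,g$, so every unfolding has the nonzero singular values of $A$.

An invertible intersection has the form $U_k=D_fA(I,J)D_g$. Here $D_f,D_g$ are invertible diagonal matrices holding entries of $f,g$, and $I,J$ omit one row $x$ and one column $y$ of $A$. Therefore $P_k(f\otimes A)=f\otimes\widehat A_k$, where $\widehat A_k=A(:,J)A(I,J)^{-1}A(I,:)$. By (5) and the Schur complement formula,
$$\widehat{\mathcal T}=\widehat A_1\otimes\dots\otimes\widehat A_{N-1},\qquad R_k:=A-\widehat A_k=\frac{e_xe_y^\top}{A^{-1}(y,x)}.$$

For (i), let $A=(r+\delta^2)^{-1/2}\big(\mathrm{Id}-\frac{1-\delta}{r+1}\mathbf 1\mathbf 1^\top\big)$ with $\delta\downarrow0$. Then $\epsilon=\delta/\sqrt{r+\delta^2}$ and $\gamma=(N-1)(r+1)\delta^2$. Every entry of $A^{-1}$ equals $(1+o(1))/((r+1)\epsilon)$, so $\|R_k\|_F=(1+o(1))(r+1)\epsilon$.

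Every squared entry of $A$ is at most $r/(r+1)^2+o(1)$. Hence the part $R_k^\perp$ of $R_k$ orthogonal to $A$ has squared norm at least $(1-o(1))(r^2+r+1)\epsilon^2$. Up to $O(\epsilon^2)$, the part of $\mathcal T-\widehat{\mathcal T}$ orthogonal to $\mathcal T$ is $\sum_kA\otimes\dots\otimes R_k^\perp\otimes\dots\otimes A$. These $N-1$ terms are mutually orthogonal, which proves (i).

For (ii), let $A=H/4$ with $H$ a $4\times4$ Hadamard matrix. All singular values of $A$ equal $1/2$, and $A^{-1}=H^\top$. Thus $\widehat A_k$ has fifteen entries of modulus $1/4$ and one of modulus $3/4$. It follows that $\|\widehat{\mathcal T}\|_F^2=(3/2)^{N-1}$. ∎

## 5 Conclusion and Outlook

For small model error, the best square cross has worst-case error $\Theta(r\sqrt N\epsilon)$. With weighted rows and constant-factor oversampling, cross approximation matches the TT-SVD guarantee on every tensor, up to a factor arbitrarily close to one.

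The interpolation sets in Theorems 2–4 depend on the whole tensor and need not be nested. We do not give an efficient way to find them, and doing so under structural assumptions is a natural next step. We also leave open whether unweighted invertible crosses of size *at most* $r$ always achieve error $\mathrm{poly}(N,r)\,\epsilon$.

## Appendix A. Proof of Theorem 1

Let $v_i^\top$ and $y_i^\top$ be the rows of $V$ and $Y$, and put $Z=V^\top B$. Call a weight vector $\omega\in\mathbb R_{\ge0}^m$ admissible if $G=\sum_i\omega_iv_iv_i^\top$ is invertible. In that case define
$$W=G^{-1}\sum_i\omega_iv_iy_i^\top,\qquad z_i=y_i-W^\top v_i,\qquad\alpha=\operatorname{tr}G^{-1},\qquad\rho=\sum_i\omega_i\|z_i\|^2.$$
For integer weights, (2) gives $\|PY-B\|_F^2=\|W-Z\|_F^2+\|QB\|_F^2$. It therefore suffices to find admissible integer weights with at most $s$ nonzero entries and
$$\|W-Z\|_F^2\le\|V^\top Y-Z\|_F^2+\frac t{s-t+1}\|QY\|_F^2.\tag{8}$$
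If $m\le s$, take $\omega=\mathbf 1$. If $QY=0$, take any $t$ independent rows of $V$. Assume from now on that $m>s$ and $QY\ne0$.

**The potential.** For $j\ge s$ put
$$\lambda_j=\frac{j-s}{(s-t+1)(j-t)},\qquad\Psi_j(\omega)=\|W-Z\|_F^2+\lambda_j\alpha\rho.$$
Then $0=\lambda_s<\lambda_{s+1}<\dots<1/(s-t+1)$. For $j>s$ and $\nu=j-t$,
$$1-\lambda_j=(1-\lambda_{j-1})(1-\nu^{-2}).\tag{9}$$
Let $\mu_j$ be the infimum of $\Psi_j$ over admissible weights with at most $j$ nonzero entries. We claim that $\mu_{j-1}\le\mu_j$ for $s<j\le m$. Granting this,
$$\mu_s\le\Psi_m(\mathbf 1)=\|V^\top Y-Z\|_F^2+\lambda_mt\|QY\|_F^2,$$
which is strictly below the right side of (8). By continuity, (8) then holds for some rational weights. Clearing denominators does not change $W$. It remains to prove the claim.

**Changing one weight.** Suppose $\omega$ has exactly $j$ nonzero entries and $\rho>0$. On its support define
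$$h_i=\omega_iv_i^\top G^{-1}v_i,\qquad a_i=\omega_i\|G^{-1}v_i\|^2/\alpha,\qquad b_i=\omega_i\|z_i\|^2/\rho.$$
These numbers lie in $[0,1]$ and satisfy
$$\sum_i(1-h_i)=\nu,\qquad\sum_ia_i=\sum_ib_i=1.\tag{10}$$
Fix $i$ with $h_i<1$ and multiply $\omega_i$ by $1+\zeta$, where $\zeta\ge-1$. The weights stay admissible because $1+\zeta h_i>0$. With $\eta=\zeta/(1+\zeta h_i)$, the Sherman–Morrison formula gives the new values
$$W'=W+\eta\,\omega_iG^{-1}v_iz_i^\top,\qquad\alpha'=\alpha(1-\eta a_i),$$
$$\rho'=\rho+\big(\eta^2h_i+\zeta(1-\eta h_i)^2\big)\rho b_i=\rho(1+\eta b_i).$$

Put $u=(1-h_i)\eta$, $p=a_i/(1-h_i)$ and $q=b_i/(1-h_i)$, and call the new weights $\omega^u$. Every $u\in[-1,1-h_i]$ is attained, and $u=-1$ deletes row $i$. We have $\|W'-W\|_F^2=\alpha\rho pq\,u^2$ and $\alpha'\rho'=\alpha\rho(1-up)(1+uq)$. Hence, for a number $\ell$ independent of $u$,
$$\Psi_j(\omega^u)=\Psi_j(\omega)+\ell u+(1-\lambda_j)\alpha\rho pq\,u^2.\tag{11}$$
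Set $u=-1$, subtract $(\lambda_j-\lambda_{j-1})\alpha\rho(1+p)(1-q)$, and use (9). This gives
$$\Psi_{j-1}(\omega^{-1})=\Psi_j(\omega)-\ell+\frac{(1-\lambda_{j-1})\alpha\rho}{\nu^2}\,g(p,q),\tag{12}$$
where $g(p,q)=\nu^2pq+q-p-1$. Expanding both sides verifies the identity
$$(\nu+1)g(p,q)=(\nu^2p+1)\big[(\nu-1)p+(\nu+1)q-2\big]-(\nu-1)(\nu p-1)^2.\tag{13}$$

**Deleting a row.** Suppose that $\mu_j<\mu_{j-1}$. Take a minimizing sequence for $\mu_j$ along which $\Psi_j<\mu_{j-1}$.

Each member has exactly $j$ nonzero weights, since $\Psi_{j-1}\le\Psi_j$. Each also has $\rho>0$. Otherwise we could delete a row with $h_i<1$, which exists because $\sum_ih_i=t<j$. This would leave $W$ and $\rho=0$ unchanged and give $\mu_{j-1}\le\Psi_j$.

The products $\alpha\rho$ are bounded because $\lambda_j>0$. Pass to a subsequence on which the support is fixed and all $h_i,a_i,b_i$ converge, to limits $\bar h_i,\bar a_i,\bar b_i$. By (10),
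$$\sum_i\big[(\nu-1)\bar a_i+(\nu+1)\bar b_i-2(1-\bar h_i)\big]=0.$$
The terms with $\bar h_i=1$ are nonnegative, and at least one index has $\bar h_i<1$. So some index $i$ with $\bar h_i<1$ has a nonpositive term. For this $i$, the numbers $p,q$ converge, and (13) gives $\lim g(p,q)\le0$.

Fix $u\in(0,1-\bar h_i)$. Since $\Psi_j(\omega^u)\ge\mu_j$ and $\Psi_j(\omega)\to\mu_j$, equation (11) gives $\liminf\ell\ge-Ku$ with $K$ independent of $u$. Letting $u\downarrow0$ gives $\liminf\ell\ge0$. Now (12) yields
$$\mu_{j-1}\le\limsup\Psi_{j-1}(\omega^{-1})\le\mu_j,$$
a contradiction. ∎

## Appendix B. Proof of Theorem 2

### B.1 Overview of the Analysis

We choose the columns first and then volume-sample the rows from them, as Cortinovis and Kressner [18] do for matrices. By Lemma 2, each $P_k$ is an orthogonal projector plus a mean-zero fluctuation. The fluctuation acts only on the residual $Q_k\mathcal Y_{k+1}$, so it suffices to bound the sum of the squared residuals.

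We need the following fact about orthogonal projectors. Its second inequality is the vector form of Gao's quantum union bound [19].

**Lemma 3.** *Let $\bar P_j=\mathrm{Id}-Q_j$, $1\le j\le n$, be orthogonal projectors, and suppose $\sum_j\|Q_jx\|^2\le H$. Then*
$$\|\bar P_1\cdots\bar P_nx-x\|^2\le H,\qquad\sum_{j=1}^n\|Q_j\bar P_{j+1}\cdots\bar P_nx\|^2\le4H.$$

**Proof.** Put $x_{n+1}=x$ and $x_j=\bar P_jx_{j+1}$. The decomposition $x_j-x=\bar P_j(x_{j+1}-x)-Q_jx$ is orthogonal, so
$$\|x_j-x\|^2=\|x_{j+1}-x\|^2-\|Q_j(x_{j+1}-x)\|^2+\|Q_jx\|^2.$$
Summing gives $\|x_1-x\|^2+\sum_j\|Q_j(x_{j+1}-x)\|^2\le H$. To finish, use $\|Q_jx_{j+1}\|^2\le2\|Q_j(x_{j+1}-x)\|^2+2\|Q_jx\|^2$. ∎

### B.2 Main Proof

**Choice of the cross.** Choose $I^{>k}$ by Lemma 1 with $t=r_k$. Then
$$H:=\sum_k\|Q_k\mathcal T\|_F^2\le\sum_k(r_k+1)\epsilon_k^2=\gamma\sigma^2.$$
Let $B_k=V_k^\top T^{\langle k\rangle}$. Since $B_k^\top B_k\succeq(T^{\langle k\rangle})^\top T^{\langle k\rangle}-H\,\mathrm{Id}$, we have
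$$\sigma_{r_k}(B_k)^2\ge\sigma^2-H>0.\tag{14}$$
In particular, $V_k$ has exactly $r_k$ columns. Draw the sets $I^{\le k}$ independently as in Lemma 2. Every outcome is a square cross.

**Bound for the residuals.** Put $\mathcal Z_k=(P_k-\bar P_k)\mathcal Y_{k+1}$. For $0\le j\le N-1$,
$$\mathcal Y_{j+1}=\bar P_{j+1}\cdots\bar P_{N-1}\mathcal T+\sum_{k>j}\bar P_{j+1}\cdots\bar P_{k-1}\mathcal Z_k.\tag{15}$$
Condition on the row sets with index greater than $k$. Then $\mathcal Y_{k+1}$ and all $\mathcal Z_l$ with $l>k$ are fixed, while $\mathcal Z_k$ has mean zero. So the terms of (15) are orthogonal in expectation, and they remain so after any deterministic linear map.

Let $L_j=\mathbb E\|Q_j\mathcal Y_{j+1}\|_F^2$. For $j<k$, regard $M_{jk}=Q_j\bar P_{j+1}\cdots\bar P_{k-1}$ as a matrix acting on the $k$-th unfolding. Lemma 2 gives
$$L_j\le\|Q_j\bar P_{j+1}\cdots\bar P_{N-1}\mathcal T\|_F^2+\sum_{k>j}\|M_{jk}V_k\|_F^2\,L_k.\tag{16}$$
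The matrix $M_{jk}V_kB_k$ is the $k$-th unfolding of $Q_j\bar P_{j+1}\cdots\bar P_k\mathcal T$. By (14) and Lemma 3 with $n=k$,
$$\sum_{j<k}\|M_{jk}V_k\|_F^2\le\frac1{\sigma^2-H}\sum_{j<k}\|Q_j\bar P_{j+1}\cdots\bar P_k\mathcal T\|_F^2\le\frac{4H}{\sigma^2-H}\le\frac{4\gamma}{1-\gamma}.$$
Sum (16) over $j$ and apply Lemma 3 again. For $L=\sum_jL_j$ this gives $L\le4H+\frac{4\gamma}{1-\gamma}L$, and hence $L\le4H/(1-5\gamma)$.

**Bound for the whole tensor.** Use (15) with $j=0$, Lemmas 2 and 3, and $\|\bar P_1\cdots\bar P_{k-1}V_k\|_F^2\le r$. We obtain
$$\mathbb E\|\widehat{\mathcal T}-\mathcal T\|_F^2\le H+rL\le\frac{4r+1}{1-5\gamma}H.$$
Some outcome therefore satisfies (6). ∎

## Appendix C. Proof of Theorem 3

The next lemma shows that one step of (5) need not amplify the error already present.

**Lemma 4.** *Let $C$ have full column rank and at most $t$ columns, and let $s\ge2t$. For any $Y,B$ there is an admissible list with at most $s$ distinct indices such that*
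$$\|PY-B\|_F^2\le\|Y-B\|_F^2+\frac{s-t+1}{s-2t+1}\|QB\|_F^2.$$

**Proof.** Let $\theta=t/(s-t+1)<1$. Theorem 1 and the Pythagorean identity give a list with
$$\|PY-B\|_F^2\le\|Y-B\|_F^2-\|Q(Y-B)\|_F^2+\|QB\|_F^2+\theta\|QY\|_F^2.$$
By convexity, $\|QY\|_F^2\le\theta^{-1}\|Q(Y-B)\|_F^2+(1-\theta)^{-1}\|QB\|_F^2$. After substitution the terms in $Q(Y-B)$ cancel, and $\|QB\|_F^2$ has coefficient $1/(1-\theta)$. ∎

Choose each $I^{>k}$ by Lemma 1 with $t=t_k$. Then choose the rows in the order $k=N-1,\dots,1$. At step $k$ the tensor $\mathcal Y_{k+1}$ is already determined, so we may apply Lemma 4 with $C=C_k$, $Y=Y_{k+1}^{\langle k\rangle}$ and $B=T^{\langle k\rangle}$. This gives
$$\|\mathcal Y_k-\mathcal T\|_F^2\le\|\mathcal Y_{k+1}-\mathcal T\|_F^2+\frac{s_k-t_k+1}{s_k-2t_k+1}\cdot\frac{t_k+1}{t_k-r_k+1}\,\epsilon_k^2.$$
Summing over $k$ and using (5) proves (7). ∎

## Appendix D. Proof of Theorem 4

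Let $\mathcal X$ attain the distance $\Delta$. It exists because the rank constraints define a closed set, and it is nonzero because $\mathcal T\ne0$.

Let $K_k$ be the orthogonal projector on tensors that projects each row of the $k$-th unfolding onto the row space of $X^{\langle k\rangle}$. Set $K_N=\mathrm{Id}$. Each row of $X^{\langle k\rangle}$ is a concatenation of rows of $X^{\langle k+1\rangle}$, so the range of $K_k$ lies in that of $K_{k+1}$. Since $K_k\mathcal X=\mathcal X$, we have $\|(\mathrm{Id}-K_k)\mathcal T\|_F\le\Delta$. Also, $K_k$ commutes with $P_k$, because they act on opposite sides of the $k$-th unfolding.

**Choice of the columns.** Apply Theorem 1 with $V$ an orthonormal basis of the row space of $X^{\langle k\rangle}$, $Y=(T^{\langle k\rangle})^\top$, $B=VV^\top Y$ and $s=Nr_k$. The columns of the resulting matrix $(PY)^\top$ lie in the span of at most $Nr_k$ columns of $T^{\langle k\rangle}$. Select those columns as $I^{>k}$, with the convention of Section 2. Since $B^\top$ is the $k$-th unfolding of $K_k\mathcal T$,
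$$\|Q_kK_k\mathcal T\|_F^2\le\|PY-B\|_F^2\le\frac{r_k\Delta^2}{(N-1)r_k+1}\le\frac{\Delta^2}{N-1}.$$

**Choice of the rows.** Put $M_k=\mathrm{Id}+(\sqrt2-1)K_k$ and
$$\Theta_k(\mathcal Y)=\|M_k\mathcal Y-\sqrt2K_k\mathcal T\|_F^2=2\|K_k(\mathcal Y-\mathcal T)\|_F^2+\|(\mathrm{Id}-K_k)\mathcal Y\|_F^2.$$
For $k=N-1,\dots,1$, apply Lemma 4 with $t=Nr_k$ and $s=3t$, taking $Y$ and $B$ to be the $k$-th unfoldings of $M_k\mathcal Y_{k+1}$ and $\sqrt2K_k\mathcal T$. The coefficient in the lemma is at most $2$, and $P_kM_k=M_kP_k$. Hence
$$\Theta_k(\mathcal Y_k)\le\Theta_k(\mathcal Y_{k+1})+\frac{4\Delta^2}{N-1}.$$

**Bound for the whole tensor.** The projectors $D_k=K_{k+1}-K_k$ are mutually orthogonal and sum to $\mathrm{Id}-K_1$. For every $\mathcal Y$,
$$\Theta_k(\mathcal Y)-\Theta_{k+1}(\mathcal Y)=\|D_k\mathcal Y\|_F^2-2\|D_k(\mathcal Y-\mathcal T)\|_F^2\le2\|D_k\mathcal T\|_F^2.$$
Since $\Theta_N(\mathcal T)=0$, summing the last two displays gives $\Theta_1(\widehat{\mathcal T})\le6\Delta^2$. Finally, $\|\widehat{\mathcal T}-K_1\mathcal T\|_F^2\le\Theta_1(\widehat{\mathcal T})$ and $\|K_1\mathcal T-\mathcal T\|_F\le\Delta$. The triangle inequality completes the proof. ∎

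## Appendix E. Proof of Theorem 5

Since $a\ge1$ and $N\ge2$, the hypothesis gives $c\bar\epsilon\le1/22$.

**Bounds for one unfolding.** This step is a CUR perturbation estimate of the kind in [20]. Fix $k$ and write $A=\widetilde T^{\langle k\rangle}=X+F$, where $X=T^{\langle k\rangle}_{r_k}=W\Sigma V^\top$ and $\|F\|_F\le\bar\epsilon$. Let $S=S_{I^{\le k}}$, $S'=S_{I^{>k}}^\top$ and $U=SAS'$.

We have $\sigma_{r_k+1}(U)\le\bar\epsilon<1/c\le\sigma_{r_k}(U)$, so the threshold retains exactly $r_k$ singular values. Write $U'$ for the truncated matrix and put $G=S'(U')^\dagger S$. Then $\|G\|\le c$ and $\|U'-SXS'\|_F\le2\bar\epsilon$.

Define $\Lambda=W(SW)^\dagger S$ and $\Gamma=S'(V^\top S')^\dagger V^\top$. By the rank hypothesis these are nonzero idempotents of norm at most $a$, with $\Lambda X=X\Gamma=X$. A nonzero idempotent $\Lambda$ satisfies $\|\mathrm{Id}-\Lambda\|\le\|\Lambda\|$ [21]. Therefore
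$$A=\Lambda A+F_1=A\Gamma+F_2,\qquad\|F_1\|_F,\ \|F_2\|_F\le a\bar\epsilon.$$
The matrices $U(U')^\dagger$ and $(U')^\dagger U$ are orthogonal projectors, so $\|\Lambda AG\|\le a$ and $\|GA\Gamma\|\le a$. Moreover,
$$\|\Lambda AGA\Gamma-X\|_F=\|(SW)^\dagger(U'-SXS')(V^\top S')^\dagger\|_F\le2a^2\bar\epsilon.$$
Expanding $G(A\Gamma+F_2)$ and $(\Lambda A+F_1)G(A\Gamma+F_2)$ now gives
$$\|GA\|\le a(1+c\bar\epsilon)\le\kappa_0:=1.05\,a,$$
$$\|A-AGA\|_F\le(1+4a^2+a^2c\bar\epsilon)\,\bar\epsilon\le\rho_0:=5.1\,a^2\bar\epsilon.$$

**Bound for the whole tensor.** Restore the index $k$ and apply (5) to $\widetilde{\mathcal T}$, so that $P_k=\widetilde T^{\langle k\rangle}G_k$. The tensors $\mathcal R_k=(\mathrm{Id}-P_k)\widetilde{\mathcal T}$ have norm at most $\rho_0$, and $\mathcal Y_N-\mathcal Y_{N-1}=\mathcal R_{N-1}$.

For $k\le N-2$, the $(k+1)$-st unfolding of $\mathcal Y_{k+1}-\mathcal Y_k=(\mathrm{Id}-P_k)P_{k+1}\mathcal Y_{k+2}$ is $R_k^{\langle k+1\rangle}G_{k+1}Y_{k+2}^{\langle k+1\rangle}$. Consequently,
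$$\|\mathcal Y_{k+1}-\mathcal Y_k\|_F\le\rho_0\big(\kappa_0+c\|\mathcal Y_{k+2}-\widetilde{\mathcal T}\|_F\big).$$
Suppose all increments with larger index have norm at most $2\rho_0\kappa_0$. Then $c\|\mathcal Y_{k+2}-\widetilde{\mathcal T}\|_F\le2Nc\rho_0\kappa_0\le\kappa_0$, so the present increment obeys the same bound. By downward induction it holds for all $k$, and
$$\|\mathcal T-\widehat{\mathcal T}\|_F\le\|\mathcal E\|_F+2(N-1)\rho_0\kappa_0\le11Na^3\bar\epsilon.\qquad∎$$
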